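\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{On the exact equivalence of the many-colour Ashkin-Teller and Potts-glass models of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Hebbian Ashkin-Teller network with $k$ Ising neurons per site and equal couplings has the same limiting free energy as the suitably rescaled anisotropic Potts-glass network with $2^k$ states, at every load and temperature, provided that $k$ exceeds an absolute constant. No replica ansatz is made and the number of condensed patterns is not restricted. For smaller $k$, including the four-state case, we prove one inequality everywhere, and equality at high temperature, at high load, and when load and temperature are both low.
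\end{abstract}

\maketitle

On a lattice, the Ashkin-Teller (AT) model with equal two- and four-spin couplings is the four-state Potts model in other variables \cite{AT}. The same is true of $k$ Ising spins per site and $2^k$ Potts states, if all products of the spins are coupled equally. For spin glasses this identification requires special bond distributions \cite{NS}.

For neural networks no such change of variables is known. Boll\'e and Koz{\l}owski \cite{BK} nevertheless found by the replica method that their AT network \cite{BK1,BK2} has the thermodynamics of Kanter's four-state Potts-glass network \cite{Kanter}. Their argument rests on two hypotheses. The first is that only one pattern condenses. The second is that the free energy is minimized by \emph{simple} states, in which all products of Ising neurons have the same order parameters. This was obtained in replica-symmetric theory and assumed beyond it. They also noticed that with several condensed patterns the AT network has stable states without a Potts counterpart. Whether the two networks really have the same free energy depends on whether such states can ever dominate.

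A rigorous treatment has recently become possible. Boursier {\it et al.} \cite{BCHIM} have determined the free energy of non-convex vector spin glasses, and Ali {\it et al.} \cite{Ali} that of the Hopfield model (see also \cite{other}). The latter is the case $k=1$, where the two networks coincide. There one pattern suffices because the Parisi functional is concave in the squared field. For Potts neurons this concavity fails even at zero load. The AT network adds a second difficulty: both the signal and the crosstalk noise can be shared unevenly between the products of neurons.

Here we show that, for all sufficiently large $k$, both hypotheses hold in the whole phase diagram, with replica symmetry breaking fully included. The equivalence then holds for the unrestricted Hamiltonians. For $k=2$ we obtain it only in parts of the phase diagram.

Let $k\ge2$, $q=2^k$ and $n=q-1$. The state of a site is a colour in $G=\mathbb{Z}_2^k$. The nonempty products of its Ising neurons are the nontrivial characters $\chi_1,\dots,\chi_n$ of $G$, which we call channels. With independent uniform $\xi_i^\mu\in G$, the Hamiltonians are
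\begin{align}
{\cal H}_{AT}&=-\frac1{2N}\sum_{\mu=1}^{p}\sum_{\nu=1}^n\Big(\sum_{i=1}^N\chi_\nu(s_i)\chi_\nu(\xi_i^\mu)\Big)^2,\\
{\cal H}_{K}&=-\frac1{2nN}\sum_{\mu=1}^{np}\Big(\sum_{i=1}^N(q\delta_{s_i,\xi_i^\mu}-1)\Big)^2 .
\end{align}
The two factors $n$ in ${\cal H}_K$ are the rescalings of temperature and pattern number found for $q=4$ in \cite{BK}. Note that $q\delta_{s,\xi}-1=\sum_\nu\chi_\nu(s)\chi_\nu(\xi)$. For $p/N\to\alpha>0$ and $\beta>0$ we study the pressure
\[
F_{mod}=\lim_{N\to\infty}\frac1N\E\ln\sum_{s}e^{-\beta{\cal H}_{mod}(s)},\qquad mod=AT,K,
\]
which is $-\beta$ times the free energy. Throughout, $b=\beta q$ and $\ell=\ln q$. In $\R^G$ we write $\delta_c$ for the unit vectors, $u$ for the uniform probability vector and $|\cdot|$ for the Euclidean norm.

We next introduce the order parameters. A \emph{path} is a bounded, nonnegative, nondecreasing, right-continuous function on $[0,1)$, extended to $1$ by continuity. Let $\mathfrak R$ be a Ruelle cascade whose overlap $a\wedge a'$ is uniform on $[0,1]$. Given paths $C=(C_1,\dots,C_n)$, let $z_\nu$ be independent centred Gaussian fields on the cascade with covariances $C_\nu(a\wedge a')$. For $x\in\R^G$ put
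\begin{equation}
\Phi_C(x)=\E\ln\int\sum_{c\in G}\exp\Big(x_c+\sum_\nu z_\nu(a)\chi_\nu(c)\Big)d\mathfrak R(a)-\frac12\sum_\nu C_\nu(1).
\end{equation}
For a single path $C$ and $r>C(1)$, put $D(t)=r-\int_0^1\max(C(\zeta),t)\,d\zeta$ and
\begin{equation}\label{B}
B(r,C)=\frac r2-\frac r{2\beta}+\frac\alpha2\Big[1+\int_0^{C(1)}\frac{dt}{D(t)}+\ln\frac{r-C(1)}{\alpha\beta}\Big].
\end{equation}

A \emph{state} $(h,r)$ with $M$ patterns consists of vectors $h^1,\dots,h^M\in\R^G$, each with zero sum, and of numbers $r_1,\dots,r_n>0$. The vector $h^\mu$ is the field produced by pattern $\mu$, which is condensed if $h^\mu\ne0$. The number $r_\nu$ measures the crosstalk in channel $\nu$. The state is \emph{simple} if all $r_\nu$ are equal and each $h^\mu$ is a multiple of some $\delta_c-u$. With $S_c=\sum_\mu h^\mu(c+\xi^\mu)$, for independent uniform $\xi^\mu\in G$, we set
\begin{equation}\label{P}
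{\cal P}(h,r,C)=\E\Phi_C(S)-\frac{|h|^2}{2b}+\sum_\nu B(r_\nu,C_\nu),\qquad f(h,r)=\inf_C{\cal P}(h,r,C).
\end{equation}
Let $F^{(M)}_{AT}$ be the maximum of $f$ over all states with $M$ patterns, and $F_K^{(M)}$ its maximum over the simple ones.

\head{Proposition.} {\it For all $q=2^k$ and $\alpha,\beta>0$, both pressures exist and $F_{mod}=\lim_{M\to\infty}F_{mod}^{(M)}$. The infimum in (\ref{P}) is attained. For a simple state it is attained with $C_1=\dots=C_n$.}
\medskip

This is an adaptation of the methods of \cite{BCHIM,Ali}. The main work is to identify the maximizers. To describe them, put
\begin{equation}\label{g}
\theta=\frac{\sqrt{n\alpha\ell}}{q},\qquad\tau=\frac\ell b,\qquad g=\max_{0\le e\le1}\big[\theta e+\tau(1-e^2)\big].
\end{equation}

\head{Theorem 1.} {\it There is an absolute constant $q_0$ such that, for $q=2^k\ge q_0$, all $\alpha,\beta>0$ and all $M\ge1$, every state maximizing $f$ is simple and has at most one condensed pattern. Consequently
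\begin{equation}\label{main}
F_{AT}=F_K=\max_{0\le a\le1,\ r>0}\ \min_C\Big\{\Phi_{(C,\dots,C)}\big(ab(\delta_0-u)\big)-\frac{n\beta a^2}2+nB(r,C)\Big\}.
\end{equation}
Moreover, for every $\varepsilon>0$ and $q\ge q_1(\varepsilon)$, the maximizing overlap satisfies $a=0$ if $g\ge\frac12+\varepsilon$, and $a\ge1-\varepsilon$ if $g\le\frac12-\varepsilon$.}

\head{Theorem 2.} {\it For every $q=2^k\ge4$ and all $\alpha,\beta>0$ one has $F_K\le F_{AT}$. Every maximizing state is simple with at most one condensed pattern, and (\ref{main}) holds, in each of the following regions: (i) $\beta<\ell/q$; (ii) $\alpha\ge1200\,q/\ell$; (iii) $\alpha\le\alpha_0(q)$ and $\beta\ge\beta_0(q)$, for suitable positive constants.}
\medskip

We shall use some standard properties of $\Phi_C$ (see, e.g., Secs.~4 and 5 of \cite{CM}). It is smooth, convex and invariant under the shifts $x\mapsto x_{\cdot+c}$. Its gradient $\phi$ is a probability vector, with $\partial_{c'}\phi_c\le0$ for $c'\neq c$ and $0\le\partial_c\phi_c\le\phi_c$. Furthermore,
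\begin{gather}
(\chi_\nu\cdot\phi(x))^2\le-2\frac{\delta\Phi_C(x)}{\delta C_\nu(\zeta)}\le1,\label{der}\\
\Phi_C(x)=\E\,\Phi_{C-C(0)}\Big(x+\sum_\nu\sqrt{C_\nu(0)}\,g_\nu\chi_\nu\Big)-\frac12\sum_\nu C_\nu(0),\label{split}
\end{gather}
where the $g_\nu$ are independent standard Gaussians. The automorphisms of $G$ act transitively on the nonzero colours and on the channels. They preserve $f$, and so does a shift of any single $h^\mu$.

\pf{Proof of the Proposition.} We proceed in four steps.

\emph{Step 1: finitely many patterns.} We follow the argument of \cite{Ali}; here $K$ may depend on $q,\alpha,\beta$. We have
\[
e^{-\beta{\cal H}_{AT}}=\E_y\exp\sum_{i,\mu,\nu}y_\nu^\mu\chi_\nu(\xi_i^\mu)\chi_\nu(s_i),
\]
where the $y^\mu_\nu$ are independent centred Gaussians of variance $\beta/N$. For ${\cal H}_K$ the same formula holds with one such Gaussian per pattern, divided by $\sqrt n$ and used in every channel. The \emph{reduced} network is obtained by replacing, for $\mu>M$, the vectors $(\chi_\nu(\xi_i^\mu))_\nu$ by standard Gaussian vectors. These have the same mean and covariance. We claim that the pressure changes by at most $KM^{-1/2}+o(1)$.

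The pattern matrices have norm $O(\sqrt N)$ outside an exponentially unlikely event. So in both networks we may impose $|y|\le K$, with $K$ independent of $M$. Then at most $M$ patterns have $|y^\mu|>\delta:=KM^{-1/2}$. For a set $A$ of $M$ patterns, let $Z_A$ be the partition function further restricted to $|y^\mu|\le\delta$ for $\mu\notin A$. The variables $\ln Z_A$ are equal in law, and are convex $O(\sqrt N)$-Lipschitz functions of independent bounded vectors. There are polynomially many of them, so by Talagrand's inequality \cite{Tal} we may keep only $A=\{1,\dots,M\}$.

Now interpolate between the true and the Gaussian vectors for $\mu>M$, and integrate by parts approximately \cite{CH}. The third derivatives of $\ln Z_A$ in the vector $(i,\mu)$ are $O(\langle|y^\mu|^3\rangle)$, and a bounded change of that vector changes the Gibbs weights by a bounded factor. The pressure therefore changes by $O(\sum_{\mu>M}\E\langle|y^\mu|^3\rangle)=O(\delta)$. Finally, in the reduced network the constraints $|y^\mu|\le\delta$ hold with probability tending to one, by rotation invariance of the Gaussian patterns. They can be dropped, and the claim follows.

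\emph{Step 2: fixed type.} Consider the reduced AT network. For $\mu\le M$ put $h^\mu=\sum_\nu y^\mu_\nu\chi_\nu$, which has Gaussian weight $e^{-N|h^\mu|^2/2b}$. The remaining variables form $n$ vectors $y_\nu$; from now on $p$ denotes their dimension. The density of $r_\nu=|y_\nu|^2$ is $e^{NJ(r_\nu)+o(N)}$, where
\[
J(r)=\frac\alpha2\Big(1+\ln\frac r{\alpha\beta}\Big)-\frac r{2\beta}\le 0 .
\]
Given $r$, the $y_\nu$ are uniform on spheres. They contribute to the exponent the noise term
\begin{equation}\label{noise}
H(s,y)=\sqrt N\sum_\nu y_\nu\cdot X_\nu(s),\qquad X_\nu(s)=N^{-1/2}\,{\sf G}_\nu\,(\chi_\nu(s_i))_{i\le N},
\end{equation}
with independent standard Gaussian $p\times N$ matrices ${\sf G}_\nu$. Its covariance is $N\sum_\nu r_\nu Q_\nu R_\nu$, where $Q_\nu=y_\nu\cdot y_\nu'/r_\nu$ and $R_\nu=N^{-1}\sum_i\chi_\nu(s_i+s_i')$. Group the sites according to $\xi=(\xi_i^1,\dots,\xi_i^M)$. The \emph{type} $\pi=(\pi_\xi)$ of $s$ lists the empirical laws of the colours in these groups.

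We use the following result (\cite{BCHIM}, Theorems 1.1 and 2.4). Take finitely many species $j$ of bounded vector spins, of sizes $\lambda_jN+o(N)$, with prescribed convergent empirical laws. Take a centred Gaussian Hamiltonian with covariance $N\Xi$, where $\Xi$ is an everywhere convergent power series in the overlap matrices of the species. Normalize pressures by averaging over configurations and subtracting half the variance from the Hamiltonian. Let $-\psi_j(C)$ be the limiting pressure per spin of species $j$ alone, in independent cascade fields of covariance $C$. Let $\psi^*(Q)=\sup_C\{\frac12\int C\cdot Q-\psi(C)\}$, where $C$ and $Q$ are matrix-valued paths. Then $\psi_j$ is convex, $\psi_j^{**}=\psi_j$, and the pressure converges to
\begin{equation}\label{hopf}
\inf_Q\Big\{\sum_j\lambda_j\psi_j^*(Q_j)-\frac12\int_0^1\Xi(Q)\Big\}.
\end{equation}
For neurons with law $\pi_\xi$ and diagonal $C$, $\psi(C)$ is the entropy of $\pi_\xi$ minus
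\[
\Psi_C(\pi_\xi):=\inf_x\{\Phi_C(x)-\pi_\xi\cdot x\}.
\]

Formula (\ref{hopf}) extends to our spherical species. Choose a finitely supported law close to the standard Gaussian in the quadratic Wasserstein distance, and a vector whose empirical law tends to it. Map each point of the sphere of radius $\sqrt p$ to the permutation of this vector that has the same ordering of coordinates. Consider the set of points that move by at most $\varepsilon\sqrt p$. It is permutation invariant and its measure tends to one. By rotation invariance its averaged Gibbs weight also tends to one, so restricting to it does not change the pressure.

On this set the map changes overlaps by $O(\varepsilon)$. By Gaussian interpolation it changes the pressure by $O(\varepsilon)$, and $\psi(C)$ by at most $\varepsilon'\int C$ with $\varepsilon'=O(\varepsilon)$. If $\psi,\tilde\psi$ are the two versions, in either order, then
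\[
\tilde\psi^*\big((Q-2\varepsilon')_+\big)\le\psi^*(Q).
\]
Indeed $\tilde\psi$ is increasing, so in the supremum on the left one may take $C=0$ wherever $Q\le2\varepsilon'$. Thus (\ref{hopf}) also changes by $O(\varepsilon)$, and we let $\varepsilon\to0$.

For the sphere, ${\cal E}:=\psi^*$ is increasing and lower semicontinuous on the $L^1$-compact set of paths with values in $[0,1]$, and infinite elsewhere. For $Q(1)<1$ it is computed in \cite{Ali}, Lemma 2.3. With $D$ associated to $(r,rQ)$, the result reads
\begin{equation}\label{E}
{\cal E}(Q)=\frac12\int_0^r\Big(\frac1{D(t)}-\frac1{r-t}\Big)dt,\qquad B(r,rQ)=J(r)+\frac r2+\alpha{\cal E}(Q).
\end{equation}
Our covariance is linear in the overlaps of the neurons, so $\psi^{**}=\psi$ eliminates their paths from (\ref{hopf}). The pressure of (\ref{noise}), summed over the configurations of type $\pi$, is therefore
\begin{equation}\label{Lam}
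\Lambda(\pi,r)=\min_Q\Big\{\E_\xi\Psi_{(r_\nu Q_\nu)}(\pi_\xi)+\sum_\nu\Big[\frac{r_\nu}2+\alpha{\cal E}(Q_\nu)\Big]\Big\}.
\end{equation}

\emph{Step 3: summing over types.} There are polynomially many types. Hence the pressure at fixed $(h,r)$ is $\max_\pi\min_Q U(\pi,Q)$, where $U$ is $\E_\xi\, S\cdot\pi_\xi$ plus the expression in braces in (\ref{Lam}). To exchange maximum and minimum we use a perturbation of the kind employed in \cite{sym} to obtain symmetric optimizers.

Add independent Gaussian Hamiltonians with covariances $Nt_{\nu j}Q_\nu^j$, $j\ge1$, where $t_{\nu j}=\varepsilon/j!$. This adds $\frac12\sum t_{\nu j}(1-\int Q_\nu^j)$ to $U$. Being a pressure, $\min_QU$ is convex in each $\sqrt{t_{\nu j}}$. Being a minimum of affine functions, it is concave in $t_{\nu j}$. It is therefore differentiable, so all minimizers have the same moments $\int Q_\nu^j$. Thus the minimizer is unique for each $\pi$.

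Let $\pi^*$ be a maximizing type, with minimizer $Q^*$ and value $U^*$. Given $\pi$, let $Q^\lambda$ be the minimizer at $\pi^\lambda=(1-\lambda)\pi^*+\lambda\pi$. Then $U(\pi^\lambda,Q^\lambda)\le U^*\le U(\pi^*,Q^\lambda)$, and concavity in $\pi$ gives $U(\pi,Q^\lambda)\le U^*$. As $\lambda\to0$, compactness and uniqueness give $Q^\lambda\to Q^*$, whence $U(\pi,Q^*)\le U^*$. So $\max\min=\min\max$, and $Q^*$ is the only minimizer of $\max_\pi U$. The maximum over $\pi$ turns $\Psi$ back into $\Phi$.

For a simple state, $\max_\pi U$ is invariant under the automorphisms of $G$. Uniqueness then forces $Q_1^*=\dots=Q_n^*$. Now let $\varepsilon\to0$. Replacing $Q$ by $(Q-\varepsilon)_+$ shows that paths with $Q(1)<1$ suffice in the infimum. Laplace's method in $(h,r)$ shows that the pressure of the reduced AT network is $F^{(M)}_{AT}$.

In the reduced Potts network each $h^\mu$ is a multiple of $\delta_0-u$. There is a single sphere, of dimension $n\alpha N+o(N)$ and squared radius $nr$, and the covariance is $NrQ\sum_\nu R_\nu$. The same derivation gives ${\cal P}$ with equal $r_\nu$ and equal $C_\nu$. By the preceding paragraph the pressure is $F_K^{(M)}$.

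\emph{Step 4: attainment.} Replace one path $C$ by $\min(C,t)$, and put $w=\int(C-t)_+$. Then $D$ increases, by exactly $w$ on $[0,t]$. By (\ref{der}) and (\ref{E}), ${\cal P}$ increases by at most
\begin{equation}\label{top}
\frac w2\Big[1-\alpha\int_0^t\frac{dt'}{D(t')(D(t')+w)}\Big].
\end{equation}
Since $D(t')+w\le r-t'$, this is nonpositive for some $t<r$ that does not depend on $C$. The paths bounded by this $t$ form a compact set on which ${\cal P}$ is continuous. \done

For a type $\pi$, let $d^\mu$ be the law of $s+\xi^\mu$. Then $\E_\xi\,S\cdot\pi_\xi=\sum_\mu h^\mu\cdot d^\mu$. Maximizing first over $h$ gives
\begin{equation}\label{dual}
F^{(M)}_{AT}=\max_{\pi,r}\Big\{\frac b2W+\Lambda(\pi,r)+\sum_\nu J(r_\nu)\Big\},\qquad W=\sum_\mu|d^\mu-u|^2 .
\end{equation}
Every maximizing state has the form $h^\mu=b(d^\mu-u)$ for a maximizer $(\pi,r)$ of (\ref{dual}). We fix such a state. Let $m$ be the largest of all entries $d^\mu(c)$. By symmetry we may assume $m=d^1(0)$.

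Let $I$ be $\ell$ minus the mean entropy of $\pi_\xi$, so that $e^{N(\ell-I)+o(N)}$ configurations have type $\pi$. Under the uniform law of $(s,\xi)$ the variables $s+\xi^\mu$ are independent. Hence $I$ is at least the sum of the relative entropies of the $d^\mu$ with respect to $u$. The function
\[
\kappa(t)=\frac{(t-1/q)^2}{t\ln(qt)-t+1/q}
\]
is increasing, by Taylor's formula for its denominator. It follows that
\begin{equation}\label{WI}
W\le\kappa(m)I,\qquad I\ge m\ell-\ln2 .
\end{equation}
We have $\kappa(1)\le2/\ell$. As $q\to\infty$, $\ell\kappa(m)\le m+o(1)$ uniformly in $m$: for $m\ge1/\ell$ this is read off the formula, and for smaller $m$ it follows by monotonicity.

We treat small $m$ and $m$ close to one by separate exact arguments, and then show that for large $q$ nothing else occurs. The first argument bounds the Gibbs weights by those of a network without crosstalk at an effective inverse temperature $L$. It combines log-concavity with a transitive symmetry, two ingredients used in \cite{BCHIM} to control overlaps.

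\head{Lemma 1.} {\it Let $L=b$ if $\alpha\le4$, and $L=\min(b,34\sqrt{n\ell/\alpha})$ otherwise. If a maximizing state satisfies $L\kappa(m)<2$, then $h=0$ and all $r_\nu$ are equal.}

\pf{Proof.} Fix the radii at their maximizing values and condition on the first $M$ patterns. Put $m_\nu^\mu(s)=N^{-1}\sum_i\chi_\nu(s_i+\xi_i^\mu)$ and
\[
V(s)=\frac{\beta N}2\sum_{\mu\le M}\sum_\nu m_\nu^\mu(s)^2=\frac{bN}2W(s).
\]
Let $P_t(s,y)=\E[e^{H(s,y)+tV(s)}/Z_t]$ be the averaged Gibbs density for $H+tV$. The function $H+tV-\ln Z_t$ is jointly concave in $t$ and the matrices ${\sf G}_\nu$. By Pr\'ekopa's theorem \cite{Pre}, $\ln P_t(s,y)$ is concave in $t$.

At $t=0$ the law of two replicas is invariant under permutations of the sites, under addition of an element of $G^N$ to both $s$ and $s'$, and under rotations of each sphere. Hence $P_0=q^{-N}$, and $s+s'$ is exchangeable and independent of $(s,y)$. Given $s$ and the empirical law of $s+s'$, the mean of $m^\mu_\nu(s')$ is therefore $R_\nu m_\nu^\mu(s)$. The tangent at $t=0$ and Jensen's inequality give
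\begin{equation}\label{tangent}
P_1(s,y)\le q^{-N}e^{V(s)-\E[V(s')|s,y]}\le q^{-N}e^{NL_NW(s)/2},\qquad L_N=b\max_\nu\E\langle1-R_\nu^2\rangle_0 .
\end{equation}
The maximizing type has averaged Gibbs weight $e^{-o(N)}$. Summing (\ref{tangent}) over it gives $I\le\frac12W\limsup L_N$. If $\limsup L_N\le L$, then (\ref{WI}) forces $I=W=0$, so $h=0$.

Clearly $L_N\le b$. Suppose now that $\alpha>4$. If $c,c'$ are independent samples from the empirical law of $s+s'$, then $1-R_\nu^2\le2\Pr(c\ne c')$ and $\sum_\nu(1-R_\nu^2)=q\Pr(c\ne c')$. Thus
\begin{equation}\label{LN}
L_N\le4\beta\sum_\nu\E\langle1-|R_\nu|\rangle_0 .
\end{equation}
The least singular value of ${\sf G}_\nu$ is $\sqrt p-\sqrt N+o(\sqrt N)$. So, with probability tending to one, $|X_\nu(s)|\ge\sqrt p/2$ for all $s$. When the radii are not fixed, $y_\nu$ given $s$ is Gaussian with mean $\beta X_\nu/\sqrt N$ and variance $\beta/N$ per coordinate. Maximizing radii therefore satisfy $r_\nu\ge\alpha(\beta+\beta^2/4)$.

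At fixed radii, the mean of $\sqrt Ny_\nu$ given $s$ is $\Omega_\nu(s)\hat X_\nu$, where $\hat X_\nu=X_\nu/|X_\nu|$. The Bessel function bound $I_{p/2}(x)/I_{p/2-1}(x)\ge x/(p+x)$ \cite{Amos} gives
\[
\Omega_\nu\ge\frac{Nr_\nu|X_\nu|}{p+\sqrt{Nr_\nu}\,|X_\nu|},
\]
which on the above event is at least $(1-o(1))\beta\sqrt p/3$. Gaussian integration by parts of $X_\nu\cdot\hat X_\nu$ yields
\[
\E\Big\langle|X_\nu|-\frac{p-1}{|X_\nu|}\Big\rangle_0=\E\big\langle\Omega_\nu(s')\,(1-R_\nu\hat X_\nu\cdot\hat X_\nu')\big\rangle_0\ge\E\big\langle\Omega_\nu(s')(1-|R_\nu|)\big\rangle_0 .
\]
The left side is at most $2\E\langle|X_\nu|-\sqrt{p-1}\rangle_0$. Also $\sum_\nu|X_\nu|\le\sqrt n|X|$, and Gaussian concentration gives $\E\max_s|X(s)|\le\sqrt{np}+\sqrt{2N\ell}$. Summing over $\nu$ and using (\ref{LN}), we find $\limsup L_N\le24\sqrt{2n\ell/\alpha}$, as required.

It remains to treat the radii. Let $\bar r$ be their mean, and let $C_\nu=\bar rQ$ be a minimizer for the simple state $(0,\bar r)$. By the result quoted in Step 2, $\Phi_C(0)=\Psi_C(u)$ is concave in $C$. Averaging over automorphisms gives $\Phi_{(r_\nu Q)}(0)\le\Phi_{(\bar rQ)}(0)$. As $J$ is strictly concave, (\ref{E}) gives $f(0,r)<f(0,\bar r)$ unless all $r_\nu$ are equal. \done

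Close to a pattern we compare a maximizer with its images under the symmetries of $f$. The comparison changes each path only by a constant, so nothing needs to be known about how replica symmetry is broken.

\head{Lemma 2.} {\it There is an absolute constant $\varepsilon_0>0$ with the following property. If $\sigma:=\max(\sqrt{\alpha/q},1/b)\le\varepsilon_0$, then every maximizing state with $m\ge1-\varepsilon_0$ is simple and has exactly one condensed pattern.}

\pf{Proof.} Here $K$ denotes absolute constants and $\varepsilon=1-m$. Let $C$ be a minimizer in (\ref{P}). By shift invariance we may put $\xi^1=0$, so that $S=h^1+S'$, where $S'$ collects the other patterns.

\emph{Step 1: stationarity.} Up to smooth terms, $f$ is a pressure that is convex in $(h,\sqrt r)$. It therefore falls off at most quadratically from its maximum. The smooth function ${\cal P}(\cdot,\cdot,C)$ touches $f$ from above at this point, so its gradient vanishes. In particular $d^1=\E\phi(S)$, and $\E\chi_\nu\cdot\phi(S)\ge1-2\varepsilon$. Stationarity in the other $h^\mu$ gives $\E|S'|^2=b\,\E S'\cdot(\phi(S)-\delta_0)$. By the Cauchy-Schwarz inequality,
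\begin{equation}\label{sec}
\sum_{\mu\ge2}|h^\mu|^2=\E|S'|^2\le b^2\,\E|\phi(S)-\delta_0|^2\le2\varepsilon b^2 .
\end{equation}

Fix a channel and drop its index. Put $D_0=D(0)$, $D_1=r-C(1)$ and $\omega=\beta\,\E\nabla^2\Phi_C(S)[\chi,\chi]\ge0$. On $[0,C(1)]$ we have $D_1\le D\le D_0$. We make four variations.

(a) Letting $t\uparrow C(1)$ in (\ref{top}) gives $\alpha\int_0^{C(1)}D^{-2}\le1$.

(b) Replace $C$ by $\max(C,t)$ with $t\downarrow C(0)$, and put $w=\int(t-C)_+>0$. By (\ref{der}), $\E\Phi$ decreases by at least $[(1-2\varepsilon)^2-o(1)]w/2$. By (\ref{E}), $B$ increases by at most $\alpha tw/2D(t)^2$. Hence $(1-2\varepsilon)^2\le\alpha C(0)/D_0^2$.

(c) Stationarity in $r$ reads $\alpha/D_1=1/\beta-1+\alpha\int_0^{C(1)}D^{-2}$. By (a) this is at most $1/\beta$.

(d) By (b), $C(0)>0$, so ${\cal P}$ is stationary when a constant is added to $C$. Adding the same constant to $r$ and using (\ref{split}), we get $\alpha/D_0=(1-\omega)/\beta$.

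Together these give, in every channel,
\begin{equation}\label{apriori}
\alpha\beta\le D_1\le D_0=\frac{\alpha\beta}{1-\omega},\qquad(1-2\varepsilon)^2\frac{D_0^2}\alpha\le C(0)\le C(1)\le\frac{D_0^2}\alpha .
\end{equation}

\emph{Step 2: each wrong colour is rare.} Put $t=\max_{c\ne0}d^1(c)$, so that $t\le\varepsilon\le qt$. Write $\rho_\nu=\sqrt{C_\nu(0)}$, $\Phi^+=\Phi_{C-C(0)}$, $\phi^+=\nabla\Phi^+$ and $Y=S+\sum_\nu\rho_\nu g_\nu\chi_\nu$. Integration by parts gives
\[
\rho_\nu\omega_\nu=\beta\,\E\, g_\nu(\chi_\nu\cdot\phi^+(Y)-1)\le2\beta\sqrt\varepsilon ,
\]
while (\ref{apriori}) gives $\rho_\nu(1-\omega_\nu)\le\beta\sqrt\alpha$. Hence the total variance obeys
\begin{equation}\label{var}
\Sigma:=\sum_\nu C_\nu(1)\le K\sum_\nu\rho_\nu^2\le Kb^2(\sigma^2+t).
\end{equation}

Given the cascade, the variables $\Theta_c=\ln\int\exp(\sum_\nu z_\nu\chi_\nu(c))\,d\mathfrak R$ all have the same law and are $\sqrt\Sigma$-Lipschitz functions of standard Gaussians. If $x_0-x_c\ge b/2$, Gaussian concentration therefore gives
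\[
\phi_c(x)\le\E\min(1,e^{-b/2+\Theta_c-\Theta_0})\le e^{-b/4}+e^{-b^2/128\Sigma}.
\]
By (\ref{sec}), each $S'_c$ is a sum of independent centred terms bounded by $b\sqrt{2\varepsilon}$, with total variance at most $2\varepsilon b^2/q$. Its fourth moment is at most $K\varepsilon^2b^4/q$. Since $h^1(0)-h^1(c)\ge(1-2\varepsilon)b$, we obtain
\[
\Pr(S_0-S_c<b/2)\le K\varepsilon^2/q\le K\varepsilon t\qquad(c\ne0).
\]
This remains true conditionally on any one $\xi^\mu$, because a single term is small compared with $b$. Combining these bounds,
\[
t\le K\varepsilon t+e^{-b/4}+e^{-1/K\sigma^2}+e^{-1/Kt}.
\]
For small $\varepsilon_0$ the first and last terms are each at most $t/4$. Hence $t\le Ke^{-1/K\sigma}$, and $\Sigma\le Kb^2\sigma^2$ by (\ref{var}).

Let $\tilde h$ lie on the segment from $h$ to its image under an automorphism, or under a shift of one $h^\mu$ with $\mu\ge2$. Let $\rho_\nu/2\le\tilde\rho_\nu\le2\rho_\nu$, and build $\tilde Y$ from $\tilde h,\tilde\rho$. The estimates just made apply to $\tilde Y$ as well. They give
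\begin{equation}\label{rare}
\E\big[\phi^+_c(\tilde Y)\,\big|\,\xi^\mu\big]\le Ke^{-1/K\sigma}\qquad(c\ne0).
\end{equation}

\emph{Step 3: a bound on the Hessian.} Let $v\in\R^G$ be affine in the $g_\nu$ and depend on at most one $\xi^\mu$. We claim that
\begin{equation}\label{hess}
\E\nabla^2\Phi^+(\tilde Y)[v,v]\le\frac\eta b\sum_c\E(v_c-v_0)^2,\qquad\eta=\frac K\sigma e^{-1/K\sigma}.
\end{equation}
The Hessian has nonpositive off-diagonal entries and zero row sums. Therefore
\[
\nabla^2\Phi^+[v,v]\le2\sum_{c\ne0}(\partial_c\phi_c^+)(v_c-v_0)^2 .
\]
We bound each term in two ways. First, $\partial_c\phi_c^+\le\phi_c^+$. Second, $\delta_c-u=q^{-1}\sum_\nu\chi_\nu(c)\chi_\nu$, so $\partial_c$ acts on $\phi^+$ as $\sum_\nu\chi_\nu(c)(q\tilde\rho_\nu)^{-1}\partial/\partial g_\nu$. By (\ref{apriori}) this is a derivative along a vector of length at most $K/(\beta\sqrt{q\alpha})$, and we can integrate by parts. In either case the Cauchy-Schwarz inequality in the variables $g_\nu$ applies. Since $b\sigma=\max(1,\beta\sqrt{q\alpha})$, the better of the two bounds is
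\[
\E_g\big[(\partial_c\phi_c^+)(v_c-v_0)^2\big]\le\frac K{b\sigma}\,(\E_g\phi_c^+)^{1/2}\,\E_g(v_c-v_0)^2 .
\]
Now (\ref{hess}) follows from (\ref{rare}).

Note that $\eta\to0$ as $\varepsilon_0\to0$. Taking $v=\chi_\nu$ gives $\omega_\nu\le2\eta$. By (\ref{apriori}), up to relative errors $O(\varepsilon+\eta)$,
\begin{equation}\label{near}
C_\nu(\zeta)\simeq\alpha\beta^2\ \text{ for all }\zeta,\qquad D_\nu\simeq\alpha\beta\ \text{ on }[0,C_\nu(1)],\qquad r_\nu\simeq\alpha\beta(1+\beta).
\end{equation}

\emph{Step 4: the other patterns.} Let $h'$ be obtained from $h$ by shifting one $h^\mu$ with $\mu\ge2$. Along the segment from $h$ to $h'$, the function ${\cal P}(\cdot,r,C)$ has zero initial slope. By (\ref{hess}) its second derivative is at most $(2\eta-1)|h'-h|^2/b$. But ${\cal P}(h',r,C)\ge f(h',r)={\cal P}(h,r,C)$. Hence $h'=h$. So $h^\mu$ is constant, and therefore zero.

\emph{Step 5: the channels.} Let $(h',r')$ be the image of $(h,r)$ under an automorphism of $G$. Define $e_\nu$ by $r_\nu'-r_\nu=\alpha\beta(\beta+\frac12)e_\nu$. By (\ref{near}), $e_\nu=O(\varepsilon+\eta)$. For $0\le\lambda\le1$, interpolate linearly from $(h,r)$ to $(h',r')$ and use the paths $C_\nu+\lambda\alpha\beta^2e_\nu$. By Step 1 the derivative of ${\cal P}$ at $\lambda=0$ vanishes.

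We compute the second derivative. Dropping the channel index, put $\gamma=\alpha\beta e/2$. Up to terms affine in $\lambda$, $B$ equals
\[
\frac\alpha2\Big[\frac{C(0)+\lambda\alpha\beta^2e}{D_0+\lambda\gamma}+\int_{C(0)}^{C(1)}\frac{dt}{D(t)+\lambda\gamma}+\ln(D_1+\lambda\gamma)\Big].
\]
The logarithm is concave. By (\ref{near}), the other two terms give
\[
\frac{d^2B}{d\lambda^2}\le\frac\alpha2\,\beta e^2\Big[-1+\frac12+O(\varepsilon+\eta)\Big]\le-\frac{\alpha\beta e^2}5 .
\]

By (\ref{split}), $\E\Phi$ equals $\E\Phi^+(\tilde Y)$ up to affine terms, with $\tilde\rho_\nu=(\rho_\nu^2+\lambda\alpha\beta^2e_\nu)^{1/2}$. This expectation increases with $\tilde\rho_\nu$, and $\tilde\rho_\nu$ is concave in $\lambda$. So its second derivative is at most the left side of (\ref{hess}) with
\[
v=h'^1-h^1+\sum_\nu\frac{d\tilde\rho_\nu}{d\lambda}g_\nu\chi_\nu .
\]
Here $h'^1(0)=h^1(0)$ and $|d\tilde\rho_\nu/d\lambda|\le\beta\sqrt\alpha|e_\nu|$. Altogether
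\[
\frac{d^2{\cal P}}{d\lambda^2}\le-\frac{1-\eta}b|h'-h|^2-\Big(\frac15-2\eta\Big)\alpha\beta\sum_\nu e_\nu^2 .
\]
At $\lambda=1$, however, ${\cal P}\ge f(h',r')=f(h,r)$, which is the value at $\lambda=0$. Hence $(h',r')=(h,r)$. A state fixed by every automorphism is simple. \done

To exclude intermediate values of $m$ we only need the leading order in $q$. At this order the crosstalk can be estimated as in the random energy model \cite{REM}.

\head{Lemma 3.} {\it Let $q\to\infty$, with $\alpha$, $\beta$, $M\ge1$ and a maximizing state chosen arbitrarily for each $q$. Along some subsequence, either $m\to0$ and $\liminf g\ge\frac12$, or $m\to1$ and $\limsup g\le\frac12$.}

\pf{Proof.} The limit $N\to\infty$ is always taken first. Put $A=n\alpha$, $\Gamma=\max(\frac12,g)$ and $\hat F=(F^{(M)}_{AT}-\beta A/2)/b$. Note that $\max(\theta,\tau)\le g\le\theta+\tau$. After integration over $y$, the noise contributes $\beta|X(s)|^2/2$ to the exponent.

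We use the following Chernoff bound for independent standard Gaussians (cf.~\cite{LM}). If $0\le a_j\le a$ and $v=\sum_j(a_j^2+a_j'^2/2)$, then
\begin{equation}\label{LM}
\Pr\Big(\sum_j[a_j(g_j^2-1)+a_j'g_j]\ge2\sqrt{vx}+2ax\Big)\le e^{-x}.
\end{equation}
It holds because the logarithmic moment generating function of the sum is at most $\lambda^2v/(1-2a\lambda)$.

\emph{Lower bound.} We show that $\hat F\ge(1-o(1))\Gamma$. The configuration $s=\xi^1$ gives $\hat F\ge(1-1/q)/2$. Jensen's inequality gives $\hat F\ge\tau$, which suffices when $\theta<q^{-1/2}$.

Otherwise $A/\ell\to\infty$, and we use $F_{AT}^{(M)}\ge F_K^{(0)}$. In the reduced Potts network, $X(s)$ is a standard Gaussian vector of dimension $AN+o(N)$. The vectors $X(s)$ and $X(s')$ have correlation $R=n^{-1}\sum_\nu R_\nu\ge-1/n$. Let $e$ be optimal in (\ref{g}), and let ${\cal N}$ count the configurations with $|X|^2\ge AN+2eN\sqrt{A\ell}$. Cram\'er's theorem gives $\E{\cal N}\ge q^{N(1-e^2-o(1))}$.

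By (\ref{LM}) with coefficients $1\pm R$, a given pair is counted with probability at most $q^{-N[2e^2/(1+R^2)-o(1)]}$. For each $s$, at most $2^Nq^{N(1-R)}$ configurations have correlation $R$ with it. Hence
\[
\frac{\E{\cal N}^2}{(\E{\cal N})^2}\le\max_Rq^{N[-R+2R^2/(1+R^2)+o(1)]}=q^{o(1)N}.
\]
So ${\cal N}\ge\frac12\E{\cal N}$ with probability at least $q^{-o(1)N}$.

As in \cite{Frieze}, concentration removes this small probability. Bound $|X|^2$ below by $2\sqrt{AN}|X|-AN$. The logarithm of the resulting partition function is Lipschitz in the disorder, with constant $\beta\sqrt{AN}=b\theta\sqrt{N/\ell}$. On the above event it is at least $N[\beta A/2+bg(1-o(1))]$. By Gaussian concentration its mean falls short of this by at most $o(1)\,b\theta N$. Thus $\hat F\ge(1-o(1))g$.

\emph{Upper bound.} For $s$ of the maximizing type, put $m_\nu=\chi_\nu\cdot d^1$. Then
\[
X_\nu(s)=m_\nu X_\nu(\xi^1)+\sqrt{1-m_\nu^2}\,Z_\nu ,
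\]
where the $Z_\nu$ are standard Gaussian vectors independent of $X(\xi^1)$. Condition on $X(\xi^1)$, whose blocks have squared length $\alpha N+o(N)$. Then (\ref{LM}) applies to $|X(s)|^2$ with $a=1$ and, up to $o(N)$,
\[
v=\alpha N\sum_\nu(1-m_\nu^4)\le AN(1-\bar m^4),\qquad\bar m=\frac1n\sum_\nu m_\nu=\frac{qm-1}n .
\]
Put $i=I/\ell$. For $e\ge0$, the expected number of configurations of this type with
\[
\frac{|X|^2-AN}{2qN}\ge\theta e\sqrt{1-\bar m^4}+\frac{\ell e^2}q
\]
is at most $q^{N(1-i-e^2)+o(N)}$. Markov's inequality on a fine grid of values of $e$ gives
\[
\hat F\le\frac W2+\max_{e^2\le1-i}\Big[\theta e\sqrt{1-\bar m^4}+\tau(1-i-e^2)\Big]+\frac\ell q .
\]
The maximum is at most $g\max\{\sqrt{(1-i)(1-\bar m^4)},\,1-i\}$. By (\ref{WI}), $W\le mi+o(1)$ and $i\ge m-o(1)$.

Pass to a subsequence on which $m$, $i$, $1/2\Gamma$ and $g/\Gamma$ converge, and call the last two limits $\gamma_1,\gamma_2\le1$. The limits satisfy $0\le m\le i\le1$ and
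\[
1\le\gamma_1mi+\gamma_2\sqrt{(1-i)(1-m^4)} .
\]
On the other hand,
\[
(1-mi)^2-(1-i)(1-m^4)=(i-m)\big[1-m-m^2(1-i)\big]+m(1+m)(1-m)^2(1-i).
\]
Both terms on the right are nonnegative. They vanish together only at $(m,i)=(0,0)$ and $(1,1)$. In the first case we must have $\gamma_2=1$, and in the second $\gamma_1=1$. \done

\pf{Proof of Theorem 1.} Suppose that the first assertion fails along a sequence $q\to\infty$, and apply Lemma 3.

If $m\to1$, then eventually $\theta,\tau\le1$. Hence $\alpha/q\le2/\ell$ and $1/b\le1/\ell$, and Lemma 2 applies.

If $m\to0$, then eventually $\tau\ge1/5$ or $\theta\ge1/5$. In the first case $b\le5\ell$. In the second, $\alpha>4$ and $\sqrt{n\ell/\alpha}\le\ell/\theta\le5\ell$. Thus $L\le170\,\ell$, while $\ell\kappa(m)\to0$, and Lemma 1 applies.

Either way we have a contradiction. So for $q\ge q_0$ and all $M\ge1$, both $F_{AT}^{(M)}$ and $F_K^{(M)}$ equal the right side of (\ref{main}). The Proposition gives the result. The last assertion is Lemma 3, since $a=\bar m$. \done

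\pf{Proof of Theorem 2.} The inequality follows from the Proposition. In regions (i) and (ii) we have $L<\ell$, so Lemma 1 applies because $\kappa(1)\le2/\ell$.

For (iii), fix $q$ and let $\alpha\to0$, $\beta\to\infty$, with $M$ arbitrary. By Lemma 2 it suffices to show that $m\to1$. Use the constant paths $C_\nu=\rho_\nu^2=(r_\nu-\beta\sqrt\alpha)_+$, and put $Y=b^{-1}(S+\sum_\nu\rho_\nu g_\nu\chi_\nu)$. From (\ref{B}) and (\ref{P}),
\[
\frac12\Big(1-\frac1q\Big)\le\frac{f(h,r)}b\le\E\max_cY_c-\frac{1-\sqrt\alpha}2\E|Y|^2+o(1).
\]
In particular $\E|Y|^2$ stays bounded. Since $2Y_c-|Y|^2=1-1/q-|Y-(\delta_c-u)|^2$, every limit law of $Y$ is supported on the vertices $\delta_c-u$ of a simplex. By shift invariance it is uniform on them.

Split $Y$ into the term with the largest $|h^\mu|$ and an independent centred remainder, and pass to a subsequence on which both converge in law. The first limit is not zero, since otherwise $Y$ would be asymptotically Gaussian by Lindeberg's theorem. If the second limit were nondegenerate, the support of the sum would contain a possibly flat parallelogram. This is impossible for affinely independent points. So the remainder tends to zero, the largest $h^\mu/b$ tends to a vertex, and $m\to1$. \done

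In summary, with sufficiently many colours the AT network and the anisotropic Potts-glass network have the same free energy at every load and temperature, given by a Parisi-type formula with one overlap and one path. Letting $\beta\to\infty$ shows that their ground-state energies agree as well. The two hypotheses of \cite{BK} are then consequences of the Hamiltonians. The additional states of the AT network never determine the free energy, even at the retrieval transition. For large $q$ this transition lies asymptotically on the line $g=\frac12$, which ends at $\alpha\simeq q/(4\ln q)$ at zero temperature.

We have not computed $q_0$. For the original four-state networks the equivalence is proved only in the regions of Theorem 2. Elsewhere we know only that the AT free energy is at most the Potts one, and equality remains open.

\end{document}
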